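\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bard}{\bar{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathsf{F}}
\newcommand{\cN}{\mathsf{N}}
\newcommand{\cA}{\mathsf{A}}

\begin{document}

\title{Fundamental Limits on Data Acquisition When Harder Queries Are Less Reliable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $k$ uniform information bits from Boolean queries whose responses are erased or flipped with probabilities that depend on the degree $d$ of the query, i.e., the number of bits it involves. The reliability $\gamma_d$ of a response is a divergence between its two possible laws, and is assumed to be finite and nonincreasing in $d$. For every bound on the average degree, we determine the minimum number of queries up to a constant factor, and up to a factor $1+o(1)$ whenever it is superlinear in $k$. We do so for i.i.d.\ (Fountain) designs, for nonadaptive designs and, if the responses have bounded likelihood ratios, for adaptive designs. The lower bounds hold for arbitrary Boolean queries, and are met by parity queries with linear-time decoding. When the average degree is unrestricted, $O(k)$ queries suffice if and only if $\sum_t 1/(t\,g(t))$ converges, where $g(t)=\max_{d\le t}d\gamma_d$. Otherwise the minimum is asymptotic to $k\sum_{t\le k}1/(t\,g(t))$. If $d\gamma_d$ is concave, a Soliton distribution reweighted by $1/\gamma_d$ gives a Fountain design that is optimal to the same accuracy. The best design need not concentrate on one degree: for $\gamma_d\propto d^{-\alpha}$ with $0<\alpha<1$, a Fountain design with $O(k)$ queries exists, but must use at least $\log^*k-O(1)$ distinct degrees.
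\end{abstract}

\section{Introduction}

In crowdsourced classification and related data acquisition problems, a designer learns $k$ binary labels by asking workers about subsets of them. A query that involves many labels can check all of them at once, but it is harder to answer. Chung, Lee and Hero~\cite{CLH} quantified this tension for parity queries generated as in a Fountain code~\cite{Luby,Shok}. They called the average number $\bard$ of labels in a query the \emph{query difficulty}, and showed that the number of noiseless answers needed, the \emph{sample complexity}, has order
\begin{equation}\label{eqn:CLH}
\max\{k,(k\log k)/\bard\}.
\end{equation}
Their design draws the size, or \emph{degree}, of each query from a truncated Soliton distribution.

In~\eqref{eqn:CLH} an answer to a hard query is as good as an answer to an easy one. The paper~\cite{CLH} ends by asking what happens when workers skip queries and make mistakes, with an accuracy that depends on the difficulty, and which difficulty then minimizes the sample complexity. We address this question here. We also allow arbitrary Boolean queries and adaptive designs, so that our lower bounds limit these ways of improving the scheme as well.

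Two extreme cases indicate what is at stake. Let $\gamma_d$ measure the information in one response to a query of degree $d$. If $\gamma_d$ is constant, then $O(k)$ queries of degree $\log k$ suffice. If $\gamma_d$ decays exponentially, then large queries are useless and order $k\log k$ queries are needed. In between, say for $\gamma_d\propto d^{-1/2}$, a design with one degree $d$ needs order $k\sqrt d$ queries to collect $k$ bits of information, and order $(k\log k)/\sqrt d$ queries to check each label often enough. The best compromise costs $k\sqrt{\log k}$. We will see that a suitable mixture of degrees needs only $O(k)$.

The closest earlier results concern uniformly random parity queries. Ahn, Lee and Suh~\cite{ALS} found the sharp threshold for one fixed degree, and its order for one growing degree at a fixed noise level. Chung, Lee, Kim and Hero~\cite{CLKH} extended~\cite{CLH} to further degree distributions and to partial recovery, without noise. Kim and Chung~\cite{KC} let the noise depend on the degree and on the worker, and obtained the sharp threshold and an efficient decoder when the maximum degree is bounded. In that setting it is best to use only the degree that maximizes $d\gamma_d$. Other work treats sparse parity queries with a fixed erasure rate~\cite{PMP}, and logarithmic lower bounds for nonlinear encoders on a fixed channel~\cite{MCW}. Adaptive queries of degree one form the noisy decision tree model~\cite{FRPU,GLX}. Noise that grows with the size of the query has also been studied in the search for a single target~\cite{KSJ}.

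Our main contribution is to show that the sample complexity is governed by one explicit linear program, which has a constraint for each scale $t\in\{1,\dots,k\}$. The two counting arguments above are essentially its constraints at $t=1$ and $t=k$. The intermediate constraints say that queries of degree at most $t$ must, on their own, reduce the fraction of uncertain labels to about $1/t$. With no limit on $\bard$, and under the assumptions in Section~\ref{sec:model}, the sample complexity is
\begin{equation}\label{eqn:intro}
(1+o(1))\,k\sum_{t=1}^k\frac{1}{t\,\max_{d\le t}d\gamma_d}+O(k).
\end{equation}
For example, $\gamma_d\propto\log(ed)/d$ gives order $k\log\log k$, although the two counting arguments give only order $k$. The same formula holds for Fountain, nonadaptive and adaptive designs, with $\gamma_d$ equal to a Hellinger, Bhattacharyya or Kullback--Leibler divergence, respectively. When the sample complexity is linear in $k$, we determine its order but not its leading constant.

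Section~\ref{sec:model} defines the model, and Section~\ref{sec:main} states the results. The main theorem is proved in Section~\ref{sec:proof}, with supporting arguments in the Appendices. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} lists what remains open.

\subsection{Notations}
Logarithms are natural, and $\oplus$ is addition modulo 2. We write $H_t=\sum_{j=1}^t1/j$, with $H_0=0$, and note that $H_{\lfloor u\rfloor}\ge\log u$ for all $u>0$. For a nonnegative vector $z$, we let $|z|=\sum_dz_d$. The relation $u_k\sim v_k$ means $u_k/v_k\to1$. The number of times that $\log$ must be applied to $k$ to reach a value at most 1 is $\log^*k$.

\section{Model and Problem Statement}\label{sec:model}

Let $\bx=(X_1,\dots,X_k)$ be uniform on $\{0,1\}^k$. A \emph{query} is a nonempty set $S\subseteq\{1,\dots,k\}$ together with a Boolean function $f$ of the bits in $S$. Its degree is $d=|S|$. The response is $f(\bx)$ with probability $a_d$, is $f(\bx)\oplus1$ with probability $b_d$, and is an erasure otherwise. The noise is independent across queries, including repeated ones. The sequence $(a_d,b_d)_{d\ge1}$ is known, does not depend on $k$, and satisfies $0\le b_d<a_d$. The decoder sees the queries and the responses, and $P_e^{(k)}$ is the probability that its output differs from $\bx$.

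We consider three classes of designs with $n$ queries and query difficulty at most $\bard\in[1,k]$.
\begin{itemize}
\item \emph{Fountain designs} ($\cF$). The queries are drawn i.i.d.\ from an arbitrary distribution on pairs $(S,f)$ with mean degree at most $\bard$.
\item \emph{Nonadaptive designs} ($\cN$). The queries form a fixed list with average degree at most $\bard$.
\item \emph{Adaptive designs} ($\cA$). Each query may depend on earlier responses and on private randomness. Every run makes $n$ queries with average degree at most $\bard$.
\end{itemize}
Put $h_d=(\sqrt{a_d}-\sqrt{b_d})^2$ and $\ell_d=\log(a_d/b_d)$. The \emph{reliability} of degree $d$ is
\begin{equation}\label{eqn:gamma}
\gamma_d=\begin{cases}
h_d&\text{in class }\cF,\\
-\log(1-h_d)&\text{in class }\cN,\\
(a_d-b_d)\ell_d&\text{in class }\cA.
\end{cases}
\end{equation}

\emph{Assumptions.} Throughout the paper we assume that $\infty>\gamma_1\ge\gamma_2\ge\cdots$ for the class under discussion. In class $\cA$ we also assume that $\ell_*=\sup_d\ell_d<\infty$.

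Fix $\delta\in(0,1)$. The sample complexity $n^*(k,\bard)$ of a class is the least $n$ for which some design in the class has $P_e^{(k)}\le\delta$. Constants may depend on $\delta$ and on the noise parameters, but never on $k$ or $\bard$.

A \emph{Fountain code} with degree distribution $(\Omega_d)$ is the Fountain design that draws $d$ from $\Omega$ and asks for the parity of a uniformly random set of $d$ bits. The setting of~\cite{CLH}, where only received answers are counted, is that of Fountain codes with $a_d=1$ and $b_d=0$, so that $\gamma_d=1$.

\section{Main Results: Trade-offs between Sample Complexity, Query Difficulty and Reliability}\label{sec:main}

We begin with a necessary condition. The \emph{profile} of a design is the vector $z=(z_1,\dots,z_k)$ in which $kz_d$ is the number of queries of degree $d$. In class $\cF$ we use the expected number, and in class $\cA$ each run has its own profile. In all cases $|z|=n/k$. Define
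\begin{equation}
W_z(t)=\sum_{d\le t}d\gamma_dz_d,\qquad R_z(t)=\sum_{d>t}\gamma_dz_d.
\end{equation}

\begin{prop}\label{prop:nec}
{\it
For each $\eps\in(0,1/10)$ there is $t_0\ge2$ such that the following holds for all large $k$. Every design with $P_e^{(k)}\le\delta$ has a profile $z$ (in class $\cA$, the profile of some run) such that, for every integer $t\in[t_0,k]$,
\begin{equation}\label{eqn:dich}
W_z(t)\ge(1-4\eps)\log t\qquad\text{or}\qquad R_z(t)\ge t^{-1+\eps}.
\end{equation}
}
\end{prop}

The second alternative turns out to be too expensive to be useful. Keeping only the first leads to the linear program
\begin{equation}\label{eqn:LP}
L(k,\bard)=\min\Big\{|z|:\ z\ge0,\ \ W_z(t)\ge H_t\ \ (1\le t\le k),\ \ \sum_d(d-1)z_d\le(\bard-1)|z|\Big\}.
\end{equation}
The last constraint says that the mean degree is at most $\bard$. Any feasible $z$ has $z_1\ge1/\gamma_1$, so $L\ge1/\gamma_1$.

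\begin{thm}\label{thm:main}
{\it
Consider any of the three classes, under the assumptions of Section~\ref{sec:model}. For every $\eps>0$ there is $C$ such that, for all large $k$ and all $\bard\in[1,k]$,
\begin{equation}\label{eqn:main}
(1-\eps)\,kL(k,\bard)-Ck\ \le\ n^*(k,\bard)\ \le\ (1+\eps)\,kL(k,\bard)+Ck.
\end{equation}
Moreover, $n^*(k,\bard)=\Omega(k)$. Hence $n^*=\Theta(kL)$, and $n^*\sim kL$ whenever $L\to\infty$. The upper bound is attained by $n$ parity queries and a decoder that uses $O(n\bard)$ arithmetic operations.
}
\end{thm}

The leading term does not depend on $\delta$. Thus, when $L\to\infty$, the optimal error probability falls from $1-o(1)$ to $o(1)$ as $n/(kL)$ passes 1. Proposition~\ref{prop:nec} and Theorem~\ref{thm:main} are proved in Section~\ref{sec:proof}.

We next solve the program. Let $g(t)=\max_{d\le t}d\gamma_d$. For $D\in\{1,\dots,k\}$, define the \emph{reweighted Soliton profile}
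\begin{equation}\label{eqn:sol}
z^D_d=\begin{cases}
1/(d^2\gamma_d)&\text{if }d<D,\\
(H_k-H_{D-1})/(D\gamma_D)&\text{if }d=D,\\
0&\text{if }d>D.
\end{cases}
\end{equation}
This is the $d^{-2}$ law of Luby's Soliton distribution~\cite{Luby}, divided by the reliability, with a spike at the cutoff.

\begin{thm}\label{thm:LP}
{\it
The program~\eqref{eqn:LP} has the following properties.
\begin{enumerate}
\item With no restriction on the query difficulty, $L(k,k)=\sum_{t=1}^k1/(t\,g(t))$.
\item Suppose that the sequence $(d\gamma_d)_{d\ge1}$ is concave. Then each $z^D$ is a minimizer of~\eqref{eqn:LP} when $\bard$ is the mean degree of $z^D$. Also, for every integer $\bard\in[1,k]$,
\begin{equation}\label{eqn:sand}
\max\Big\{L(k,k),\frac{H_k}{g(\bard)}\Big\}\le L(k,\bard)\le L(k,k)+\frac{H_k}{g(\bard)}.
\end{equation}
\end{enumerate}
}
\end{thm}
\begin{IEEEproof}
Appendix~\ref{app:LP}.
\end{IEEEproof}

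The two theorems together give~\eqref{eqn:intro}. In class $\cF$, a feasible profile such as~\eqref{eqn:sol} can be used directly as a degree distribution, after $O(k)$ queries of degree one are added. The error probability then vanishes even in the linear regime.

\begin{prop}\label{prop:ML}
{\it
In class $\cF$, let $z$ be feasible for~\eqref{eqn:LP}, let $0<\eps\le1/3$, and put $C=(2+2\log(1/\eps))/\gamma_1$. Consider the Fountain code with $n=\lceil(1+3\eps)k|z|+Ck\rceil$ queries, with $\Omega_d=(1+3\eps)kz_d/n$ for $d\ge2$ and the remaining mass on $d=1$. Its query difficulty is at most $\bard$, and maximum likelihood decoding gives $P_e^{(k)}\le k^{-\eps}$.
}
\end{prop}
\begin{IEEEproof}
Appendix~\ref{app:ML}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first prove Proposition~\ref{prop:nec} and deduce the lower bound. We then construct designs that match it.

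\subsection{Proposition~\ref{prop:nec} for Fountain and Nonadaptive Designs}

The main tool reduces arbitrary queries to queries of degree one. A channel $V$ with binary input and countable output is \emph{symmetric} if $V(y|1)=V(\pi(y)|0)$ for some involution $\pi$ of the outputs.

\begin{lem}\label{lem:split}
{\it
Suppose that finitely many queries $(S_j,f_j)$ are answered through independent symmetric channels $V_j$. Let $e_i$ be the minimum error probability for one uniform bit that is observed once through each $V_j$ with $i\in S_j$. Then every decoder recovers $\bx$ with probability at most $\prod_{i=1}^k(1-e_i)$.
}
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:split}.
\end{IEEEproof}

The lemma is in the spirit of the van den Berg--Kesten inequality~\cite{BK}, which gives a similar product bound on the probability that randomly erased parity queries have full rank.

In class $\cF$ we first replace $n$ by a Poisson number of queries with mean $n$. This number is at least $n$ with probability at least an absolute constant $c_0>0$, so some decoder still succeeds with probability at least $c_0(1-\delta)$. Each possible query is now asked an independent Poisson number of times. We regard its list of responses as the output of one symmetric channel, so that Lemma~\ref{lem:split} applies in both classes.

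Fix $t\le k$. Call a query \emph{light} if its degree is at most $t$, and \emph{heavy} otherwise. Let $w_i$ be the sum of $\gamma_{|S|}$ over the light queries with $i\in S$, or the expectation of this sum in class $\cF$. Then $\sum_iw_i=kW_z(t)$. Define $e_i$ as in Lemma~\ref{lem:split}, using only the light queries.

\begin{lem}\label{lem:bit}
{\it
There is $c_1=c_1(\eps,\gamma_1)>0$ such that $e_i\ge c_1e^{-(1+\eps)w_i}$ for all $i$.
}
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:bit}.
\end{IEEEproof}

Suppose that both alternatives in~\eqref{eqn:dich} fail at $t$. By Lemma~\ref{lem:bit} and convexity,
\begin{equation}
\sum_ie_i\ge c_1ke^{-(1+\eps)W_z(t)}\ge c_1kt^{-1+3\eps}.
\end{equation}
Let $P$ be the joint law of $\bx$, the queries and the responses. Let $Q$ be the law obtained when each heavy query is answered as though its true value were a fresh uniform bit. Let $G$ be the event of correct decoding. Under $Q$ the heavy responses carry no information, so Lemma~\ref{lem:split} gives $Q(G)\le\exp(-c_1kt^{-1+3\eps})$.

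Relative entropy is at most the $\chi^2$ divergence. A heavy query of degree $d$ therefore contributes at most $(a_d-b_d)^2/(a_d+b_d)\le2h_d\le2\gamma_d$ to $D_{\rm KL}(P\|Q)$. Thus $D_{\rm KL}(P\|Q)\le2kR_z(t)\le2kt^{-1+\eps}$. By data processing, $D_{\rm KL}(P\|Q)\ge P(G)\log(1/Q(G))-\log2$. Hence
\begin{equation}
c_0(1-\delta)\le P(G)\le\frac{2kt^{-1+\eps}+\log2}{c_1kt^{-1+3\eps}}\le\frac{3}{c_1}\,t^{-2\eps}.
\end{equation}
This is impossible once $t$ exceeds a constant $t_0$.

\subsection{Proposition~\ref{prop:nec} for Adaptive Designs}

Here we use a local form of Fano's argument, applied to each run. Fix the private randomness so that the error probability remains at most $\delta$. Let the $j$-th query have function $f_j$ and degree $d_j$. Let $\lambda_j$ equal $\ell_{d_j}$, $-\ell_{d_j}$ or $0$ according to whether the response is correct, wrong or erased. Let $e^{-Z}$ be the posterior probability of the true vector $\bx$. By Bayes' rule,
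\begin{equation}
Z=\log\sum_{\xi\in\{0,1\}^k}\exp\Big(-\sum_{j:\,f_j(\bx\oplus\xi)\ne f_j(\bx)}\lambda_j\Big).
\end{equation}
Given the responses, the decoder is correct with the posterior probability of its output. Therefore
\begin{equation}\label{eqn:Zsmall}
\Pr(\text{decoding is correct and }Z>k^\eps)\le e^{-k^\eps}.
\end{equation}

Fix an integer $t\in[2,k]$ and put $p=t^{-1+\eps}$, so that $kp\ge k^\eps$. Let $\xi$ have i.i.d.\ Bernoulli$(p)$ coordinates, and set
\begin{equation}
q_j=\Pr\nolimits_\xi\big(f_j(\bx\oplus\xi)\ne f_j(\bx)\big)\le\min\{1,pd_j\}.
\end{equation}
The entropy of $\xi$ is at least $kp\log(1/p)$, so Jensen's inequality gives
\begin{equation}\label{eqn:Zlow}
Z\ge(1-\eps)kp\log t-\sum_jq_j\lambda_j.
\end{equation}

Given $\bx$ and the earlier responses, $q_j$ and $d=d_j$ are determined. The variable $\lambda_j$ then has mean $\gamma_d$ and second moment $\gamma_d\ell_d\coth(\ell_d/2)\le(2+\ell_*)\gamma_d$. Let $\theta=\eps/(2+\ell_*)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional mean of $e^{\theta q_j\lambda_j}$ is at most $e^{(1+\eps)\theta q_j\gamma_d}$. By Markov's inequality for the resulting supermartingale, with probability at least $1-e^{-\theta k^\eps}$,
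\begin{equation}\label{eqn:mart}
\sum_jq_j\lambda_j\le(1+\eps)\sum_jq_j\gamma_{d_j}+k^\eps\le(1+\eps)\big(kpW_z(t)+kR_z(t)\big)+k^\eps,
\end{equation}
where $z$ is the profile of the run.

By~\eqref{eqn:Zsmall} and a union bound over $t$, for large $k$ there is a run in which $Z\le k^\eps$ and~\eqref{eqn:mart} holds for every $t$. For this run, \eqref{eqn:Zlow} yields
\begin{equation}
(1+\eps)\big(W_z(t)+R_z(t)/p\big)\ge(1-\eps)\log t-2.
\end{equation}
If $R_z(t)<p$, then $W_z(t)\ge(1-2\eps)\log t-3$. This proves~\eqref{eqn:dich} for all $t$ above a constant.

\subsection{The Lower Bound}

Let $z$ be the profile given by Proposition~\ref{prop:nec}. Both $W_z(t_0)$ and $R_z(t_0)$ are at most $t_0\gamma_1|z|$, so~\eqref{eqn:dich} at $t_0$ gives $n=\Omega(k)$.

We now turn $z$ into a feasible point of~\eqref{eqn:LP} by adding, for each query, a small fraction of a query of every smaller or equal degree. Choose $c_2>0$ so that $\beta_s=c_2s^{-1-\eps/2}$ satisfies $\sum_{s\ge1}\beta_s=\eps$. Put $\kappa=1/(1-5\eps)$ and
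\begin{equation}
z'_s=\kappa\Big(z_s+\beta_s\sum_{d\ge s}z_d\Big).
\end{equation}
For $s\le t<d$ we have $\gamma_s\ge\gamma_d$ and $s\beta_s\ge c_2t^{-\eps/2}$. Hence
\begin{equation}
W_{z'}(t)\ge\kappa W_z(t)+c_2t^{1-\eps/2}R_z(t).
\end{equation}
Either alternative in~\eqref{eqn:dich} now gives $W_{z'}(t)\ge H_t$ for $t_1\le t\le k$, where $t_1$ is a constant. Furthermore,
\begin{equation}
|z'|\le\kappa(1+\eps)|z|,\qquad\sum_s(s-1)z'_s\le\kappa(1+\eps)\sum_d(d-1)z_d\le\kappa(1+\eps)(\bard-1)|z|.
\end{equation}
Increase $z'_1$ until $|z'|=\kappa(1+\eps)|z|+H_{t_1}/\gamma_1$. This adds at least $H_{t_1}$ to every $W_{z'}(t)$, and makes $z'$ feasible. Thus $L(k,\bard)\le\kappa(1+\eps)n/k+H_{t_1}/\gamma_1$. Since $\eps$ can be arbitrarily small, the lower bound in~\eqref{eqn:main} follows.

\subsection{The Upper Bound: Decoding in Stages}

Write $L=L(k,\bard)$ and $\eta=\delta/7$. We choose a small $\eps>0$, then a large constant $B\ge1/\eps$, and then a small constant $\zeta\le\min\{e^{-B-2},\eps^2/4\}$. The designs work in stages $0,1,\dots,M$, where $M=\lfloor(\log k)/B\rfloor-1$. The next lemma supplies one degree for each stage after the first.

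\begin{lem}\label{lem:stage}
{\it
There are positive integers $d_1,\dots,d_M$ with $d_m\le e^{mB}$ such that
\begin{equation}\label{eqn:stage}
\sum_{m=1}^M\frac{B}{d_m\gamma_{d_m}}\le L,\qquad\sum_{m=1}^M\frac{B(d_m-1)}{d_m\gamma_{d_m}}\le(\bard-1)L.
\end{equation}
}
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:stage}.
\end{IEEEproof}

Stage $m$ aims to leave at most a fraction $\rho_m=\zeta e^{-(m+1)(B+1)}$ of the bits wrongly estimated. Our choices give
\begin{equation}\label{eqn:rho}
d_m\le e^{-B}k,\qquad d_m\rho_{m-1}\le\zeta e^{-m},\qquad k\rho_M\le\zeta e^B<1.
\end{equation}
For each design we define a random variable $\Phi_m$ that is at least the number of wrong estimates after stage $m$. We show that $\E\Phi_0\le\eta k\rho_0$ and that, whenever $\Phi_{m-1}\le k\rho_{m-1}$,
\begin{equation}\label{eqn:contract}
\E[\Phi_m\mid\bx\text{ and the earlier stages}]\le e^{-B-1}\Phi_{m-1}+2^{-m}\eta k\rho_m.
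\end{equation}
The process $\Phi_m/(k\rho_m)$, stopped when it first exceeds 1, then has mean at most $2\eta$. With probability at least $1-2\eta$ it never exceeds 1, and in that case all final estimates are correct by~\eqref{eqn:rho}.

We use the following observation in every design. Suppose that $\Phi_{m-1}\le k\rho_{m-1}$, and that a given bit is grouped with at most $d_m-1$ other bits chosen uniformly at random. Then
\begin{equation}\label{eqn:mates}
\Pr(\text{one of these other bits is wrongly estimated})\le\frac{(d_m-1)k\rho_{m-1}}{k-1}\le d_m\rho_{m-1}\le\zeta.
\end{equation}

Each design has $n=\lceil(1+K\eps)kL+Ck\rceil$ queries, where $K$ depends only on $\gamma_1$, and unused queries are spent on degree one. The difficulty constraint holds if the sum of $d-1$ over all queries is at most $(1+K\eps)(\bard-1)kL$.

\subsection{The Upper Bound for Fountain and Nonadaptive Designs}

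We decode by weighted voting with fresh queries in each stage. Kim and Chung~\cite{KC} use such voting with bounded degrees and a bounded number of stages.

Each bit $i$ has a score $\sigma_i$, initially 0. Its estimate $\hat X_i$ is 0 if $\sigma_i>0$, and 1 otherwise. Stage $m$ uses parity queries of degree $d=d_m$, where $d_0=1$. Put $r=\min\{\sqrt{a_d/b_d},1/\eps\}>1$. An unerased response $y$ on a set $S$ gives each $i\in S$ the vote $y\oplus\bigoplus_{j\in S\setminus\{i\}}\hat X_j$, computed from the estimates at the start of the stage. A vote for 0 adds $\log r$ to $\sigma_i$, and a vote for 1 subtracts $\log r$. Let $\Phi_m$ be the value of $\sum_i\exp(-(-1)^{X_i}\sigma_i)$ after stage $m$. Each wrong estimate contributes at least 1 to it.

Consider a query that contains $i$, and drop the subscript $d$. If the other estimates in the query are correct, it multiplies the $i$-th term of this sum by a factor with mean
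\begin{equation}
1-a(1-1/r)+b(r-1)\le1-a(1-1/r)^2\le1-(1-2\eps)h.
\end{equation}
The first inequality uses $b\le a/r^2$, and the second holds for both possible values of $r$. If the other estimates have the wrong parity, the mean is larger by $(a-b)(r-1/r)$. This is at most $4rh$, because $a-b\le h(r+1)/(r-1)$. By~\eqref{eqn:mates} and $4r\zeta\le\eps$, a uniformly random query containing $i$ therefore has a factor with mean at most
\begin{equation}\label{eqn:factor}
1-(1-3\eps)h_d.
\end{equation}
In particular, $O(k)$ queries of degree one in stage 0, either random or evenly spread, give $\E\Phi_0\le\eta k\rho_0$.

\emph{Class $\cN$.} Stage $m\ge1$ consists of independent rounds. Each round queries $\lfloor k/d\rfloor$ disjoint sets of size $d$, chosen uniformly at random. A given bit is covered with probability at least $1-d/k\ge1-\eps$. Its mean factor in one round is thus at most
\begin{equation}
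1-(1-4\eps)h_d=e^{-\gamma_d}+4\eps h_d\le\exp\big(-(1-4\eps e^{\gamma_1})\gamma_d\big).
\end{equation}
Hence $\lceil(B+1)/((1-4\eps e^{\gamma_1})\gamma_d)\rceil\le(1+K\eps)B/\gamma_d$ rounds give~\eqref{eqn:contract}. By~\eqref{eqn:stage}, the number of queries and the difficulty are within budget. We finally fix a realization of the random sets whose error probability is at most $2\eta$.

\emph{Class $\cF$.} Let $\nu_m=k(B+1)/((1-\eps)(1-3\eps)d_m\gamma_{d_m})$ for $m\ge1$, and let $\nu_0=n-\sum_{m\ge1}\nu_m$. By~\eqref{eqn:stage}, $\nu_0\ge Ck$. Each query is independently assigned to stage $m$ with probability $\nu_m/n$, and asks for the parity of $d_m$ uniformly chosen bits. This is a Fountain code, and its mean degree is at most $\bard$ by~\eqref{eqn:stage}.

For $m\ge1$ we have $\nu_m\ge Be^{(M+1-m)B}$. By Chebyshev's inequality, every stage receives at least $(1-\eps)\nu_m$ queries, except with probability $\sum_m1/(\eps^2\nu_m)\le\eta$ when $B$ and $k$ are large. Condition on such an assignment. By~\eqref{eqn:factor}, stage $m\ge1$ multiplies each term by a factor with mean at most
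\begin{equation}
\big(1-(1-3\eps)d_m\gamma_{d_m}/k\big)^{(1-\eps)\nu_m}\le e^{-B-1}.
\end{equation}
This gives~\eqref{eqn:contract}, and the error probability is at most $3\eta$.

\subsection{The Upper Bound for Adaptive Designs}

Now let $\Phi_m$ be the number of wrong estimates. To \emph{refresh} a bit in stage $m$ is to replace its estimate by the majority of fresh responses of degree one, with error probability at most $2^{-m}\eta\rho_m$. A majority over $s$ queries errs with probability at most $(1-h_1)^s$, so a refresh costs $O(m+1)$ queries. Stage 0 refreshes every bit.

Stage $m\ge1$ partitions the bits at random into $\lceil k/d\rceil$ blocks of size $d=d_m$. The last block may be smaller, in which case its queries are padded to degree $d$ with bits that the parity ignores. Each block undergoes Wald's sequential test~\cite{Wald}. We ask for its parity repeatedly, and keep a score that starts at 0. The score gains $\ell_d$ when a response agrees with the parity of the current estimates, and loses $\ell_d$ when it disagrees. We accept the block when the score is at least $B+2$. We reject it when the score is at most $-m$, and then refresh all its bits.

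Call a block even or odd according to its number of wrong estimates. The process $e^{-\text{score}}$ is a martingale for an even block, which is thus rejected with probability at most $e^{-m}$. The process $e^{\text{score}}$ is a martingale for an odd block, which is thus accepted with probability at most $e^{-B-2}$. A wrong estimate escapes a refresh only if its block contains another wrong estimate, or is odd and accepted. By~\eqref{eqn:mates}, this has probability at most $\zeta+e^{-B-2}\le e^{-B-1}$. This proves~\eqref{eqn:contract}.

It remains to bound the costs, which we count only until the first time that $\Phi_m>k\rho_m$. Charge $\omega_m$ for each test query in stage $m$, where either $\omega_m=1$ for all $m$ or $\omega_m=d_m-1$ for all $m$. Put $T=k\sum_m\omega_mB/(d_m\gamma_{d_m})$.

\emph{Even blocks.} Generate in advance an independent noise sequence for each stage and block index. The test of an even block is no longer than the time $\tau$ at which correct responses first outnumber wrong ones by $s=\lceil(B+2)/\ell_d\rceil$ in its sequence. These times are independent, and Wald's identities give
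\begin{equation}
\E\tau=\frac{s}{a_d-b_d}\le\frac{B+2+\ell_*}{\gamma_d},\qquad
\mathrm{Var}\,\tau\le\frac{s(a_d+b_d)}{(a_d-b_d)^3}\le\frac{2+\ell_*}{B}(\E\tau)^2.
\end{equation}
For large $B$, the weighted sum of all these times has mean at most $(1+\eps)T$. Its variance is at most $(2+\ell_*)/B$ times its squared mean, so it exceeds $(1+2\eps)T$ with probability at most $\eta$.

\emph{Odd blocks.} Stage $m$ has at most $k\rho_{m-1}\le\zeta e^{-m}k/d_m$ odd blocks. Each has a test of mean length at most $(m+\ell_*)/\gamma_{d_m}$. Their expected total charge is at most $\zeta(1+\ell_*)T$. For small $\zeta$, the charge exceeds $\eps T$ with probability at most $\eta$.

\emph{Refreshes.} On average, stage $m$ refreshes at most $ke^{-m}+d_mk\rho_{m-1}\le2ke^{-m}$ bits. The expected total cost is $O(k\sum_m(m+1)e^{-m})=O(k)$. For large $C$, it exceeds $Ck$ with probability at most $\eta$.

Apply these bounds for both choices of $\omega_m$. By~\eqref{eqn:stage}, with probability at least $1-7\eta=1-\delta$ the procedure recovers $\bx$ within both budgets, with $K=3$. If a budget is about to be exceeded, we abandon the procedure and spend any remaining queries on degree one. The budgets then hold in every run.

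In all three designs, decoding takes $O(k)$ operations per stage and $O(d)$ per query of degree $d$. The total is $O(k\log k+n\bard)$. This is $O(n\bard)$, since $\gamma_1\bard L\ge H_k$ by~\eqref{eqn:LP}. Rescaling $\eps$ completes the proof of Theorem~\ref{thm:main}.

\section{Examples}\label{sec:ex}

Theorems~\ref{thm:main} and~\ref{thm:LP} immediately give a test for linear sample complexity.

\begin{cor}\label{cor:test}
{\it
In each class, $n^*(k,k)=\Theta(k)$ if $\sum_{t\ge1}1/(t\,g(t))<\infty$. Otherwise $n^*(k,k)\sim k\sum_{t\le k}1/(t\,g(t))$.
}
\end{cor}

If $d\gamma_d$ is bounded, then $n^*(k,k)\sim(k\log k)/\sup_dd\gamma_d$. This covers the model $a_d+b_d=1$, $a_d-b_d=(1-2p)^d$ with $0<p<1/2$, which arises when a worker computing a parity misreads each label independently. There the single-degree rule of~\cite{KC} remains asymptotically optimal among all Fountain designs, with any degrees and any Boolean functions.

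If $\gamma_d=\gamma_1\log(ed)/d$, then $n^*(k,k)\sim(k\log\log k)/\gamma_1$. This lower bound comes from the intermediate scales. Indeed, the constraints of~\eqref{eqn:LP} at $t=1$ and $t=k$ can both be met by $O(k)$ queries of degrees 1 and $\lceil\sqrt k\rceil$.

For polynomial decay we obtain the following extension of~\eqref{eqn:CLH}, which is the case $\alpha=0$.

\begin{cor}\label{cor:power}
{\it
Let $\gamma_d=\gamma_1d^{-\alpha}$ with $0\le\alpha<1$.
\begin{enumerate}
\item In each class, $n^*(k,\bard)=\Theta(\max\{k,(k\log k)/\bard^{1-\alpha}\})$. For integer $\bard$ with $\bard^{1-\alpha}=o(\log k)$, we have $n^*(k,\bard)\sim(k\log k)/(\gamma_1\bard^{1-\alpha})$.
\item Let $\alpha>0$ in class $\cF$. The truncated Soliton code of~\cite{CLH}, with $\Omega_1=1/D$ and $\Omega_d=1/(d(d-1))$ for $2\le d\le D$, needs $\Omega(k\log k)$ queries for every $D$.
\item Let $\alpha>0$ in class $\cF$ or $\cN$. A design with $O(k)$ queries and $P_e^{(k)}\le\delta$ uses at least $\log^*k-O(1)$ distinct degrees. In class $\cF$, $\log^*k+O(1)$ degrees suffice.
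\end{enumerate}
}
\end{cor}
\begin{IEEEproof}
Part 1) follows from~\eqref{eqn:sand}, since $L(k,k)=\Theta(1)$ and $L$ is nonincreasing in $\bard$. For the other parts we apply Proposition~\ref{prop:nec} with $\eps=1/20$. In part 2), $R_z(k)=0$ and $W_z(k)\le(n/k)(\gamma_1+\sum_{d\ge2}\gamma_d/(d-1))=O(n/k)$, which gives the claim.

In part 3), let the degrees be $D_1<\dots<D_J$, and put $D_0=1$ and $D_{J+1}=k$. For $0\le j\le J$, take $t=\lceil e^{KD_j}\rceil$ with $K$ a large constant. If $t<D_{j+1}$, then $W_z(t)\le\gamma_1|z|D_j<\frac45\log t$, and so $1/t\le R_z(t)\le\gamma_1|z|D_{j+1}^{-\alpha}$. Whether or not $t<D_{j+1}$, we get $D_{j+1}\le e^{K'D_j}$ for a constant $K'\ge1$. The numbers $v_j=2K'D_j$ then satisfy $v_{j+1}\le e^{v_j}$, so $J\ge\log^*k-O(1)$.

For the construction, let $\beta=(1-\alpha)/2$ and $D_0=1$. Let $D_1$ be a large constant, and let $D_{j+1}=\lceil\exp(D_j^\beta)\rceil$ for $j\ge1$. The numbers $v_j=D_j^{\beta/2}$ satisfy $v_{j+1}\ge e^{v_j}$, so at most $\log^*k+O(1)$ of the $D_j$ lie in $[1,k]$. On these degrees put $z_{D_j}=H_{D_{j+1}}/g(D_j)=O(D_j^{-\beta})$. This profile is feasible for $\bard=k$ and has $|z|=O(1)$, so Proposition~\ref{prop:ML} applies.
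\end{IEEEproof}

Finally, we compare the classes, which we indicate by subscripts.

\begin{cor}\label{cor:adapt}
{\it
Suppose that the assumptions of Section~\ref{sec:model} hold for all three classes. Then $n^*_{\cF}(k,\bard)=\Theta(n^*_{\cA}(k,\bard))$, uniformly in $\bard$. If in addition $\ell_d\to0$, $g$ is unbounded and $\sum_t1/(t\,g(t))$ diverges, then
\begin{equation}
n^*_{\cF}(k,k)\sim n^*_{\cN}(k,k)\sim4\,n^*_{\cA}(k,k).
\end{equation}
}
\end{cor}
\begin{IEEEproof}
The ratio of the adaptive reliability to $h_d$ is $\ell_d\coth(\ell_d/4)\in[4,4+\ell_*]$. Thus $4L_{\cA}\le L_{\cF}\le(4+\ell_*)L_{\cA}$, which gives the first claim. All three reliabilities have the same order, so the hypotheses on $g$ do not depend on the class. If $\ell_d\to0$, the ratio above tends to 4, and $-\log(1-h_d)\sim h_d$. Since $g$ is unbounded, the degrees that attain $g(t)$ tend to infinity with $t$. Hence $g_{\cA}\sim4g_{\cF}\sim4g_{\cN}$, and Corollary~\ref{cor:test} gives the second claim.
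\end{IEEEproof}

\section{Conclusions}\label{sec:con}

We determined how the trade-off of~\cite{CLH} changes when the reliability of a response is nonincreasing in the degree of the query. The sample complexity has order $kL(k,\bard)$, and is asymptotic to this quantity when it is superlinear. To this accuracy, no choice of Boolean queries improves on parities. When the likelihood ratios are bounded, adaptivity saves only a constant factor. The best query difficulty is in general a distribution over many scales, and for concave $d\gamma_d$ it is described by~\eqref{eqn:sol}.

Two questions remain. The first is the leading constant when $L$ stays bounded. Our $O(k)$ term pays for the initial phase in which a constant fraction of the bits is uncertain, and we have not optimized that phase. The second is the cost of not knowing the reliabilities, since both our degree distributions and our decoders use them.

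\appendices

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

The optimal probability of success is $2^{-k}\sum_{y}\max_x\prod_jV_j(y_j|f_j(x))$. We show that it does not decrease when one query $(S,f)$ with channel $V$ is replaced by $|S|$ independent observations through $V$, one of each bit in $S$. Fix the outputs of all other observations, and let $u(x)\ge0$ be their likelihood. It suffices to prove
\begin{equation}\label{eqn:swap}
\sum_y\max_xu(x)V(y|f(x))\le\sum_{(y_i)_{i\in S}}\max_xu(x)\prod_{i\in S}V(y_i|x_i).
\end{equation}
A sum of maxima is at least the maximum of the sums, so the right side is at least $\max_xu(x)$. This settles the case of constant $f$.

Otherwise, let $x^0$ and $x^1$ maximize $u$ on $f^{-1}(0)$ and $f^{-1}(1)$, respectively. The left side of~\eqref{eqn:swap} equals
\begin{equation}\label{eqn:left}
\sum_y\max\{u(x^0)V(y|0),\,u(x^1)V(y|1)\}.
\end{equation}
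Since $f$ depends only on the bits in $S$, there is $i\in S$ with $x^0_i\ne x^1_i$. On the right side of~\eqref{eqn:swap}, restrict the maximum to $\{x^0,x^1\}$, and move the sums over all outputs except $y_i$ inside the maximum. This gives the lower bound
\begin{equation}
\sum_{y_i}\max\{u(x^0)V(y_i|x^0_i),\,u(x^1)V(y_i|x^1_i)\},
\end{equation}
which equals~\eqref{eqn:left} by the symmetry of $V$.

After every query has been replaced, the $k$ bits are observed separately and independently. The optimal probability of success is then $\prod_i(1-e_i)$.

\section{Proof of Lemma~\ref{lem:bit}}\label{app:bit}

We use the classical tilting argument for two hypotheses~\cite{SGB}. Let $P_0$ and $P_1$ be the laws of the observations of bit $i$ under its two values. One response of degree $d$ has Bhattacharyya coefficient $1-h_d$. A Poisson number of responses with mean $\mu$ has coefficient $e^{-\mu h_d}$. In both classes, therefore, $\sum_y\sqrt{P_0(y)P_1(y)}=e^{-w_i}$.

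Let $\tilde\E$ denote expectation under the law $e^{w_i}\sqrt{P_0P_1}$, and put $\Lambda=\log(P_0/P_1)$. Then
\begin{equation}\label{eqn:tilt}
e_i=\frac12\sum_y\min\{P_0(y),P_1(y)\}=\frac12e^{-w_i}\,\tilde\E e^{-|\Lambda|/2}\ge\frac12\exp\Big(-w_i-\frac12\sqrt{\tilde\E\Lambda^2}\Big).
\end{equation}
Under the tilted law, $\Lambda$ is a sum of independent symmetric terms, one for each channel. A single response contributes variance $2\sqrt{a_db_d}\,\ell_d^2/(1-h_d)$. A Poisson channel contributes $2\mu\sqrt{a_db_d}\,\ell_d^2$. Both are read as zero when $b_d=0$. For $b_d>0$,
\begin{equation}
h_d=4\sqrt{a_db_d}\,\sinh^2(\ell_d/4)\ge\sqrt{a_db_d}\,\ell_d^2/4.
\end{equation}
Also $h_d\le\gamma_d$, and $1/(1-h_d)\le e^{\gamma_1}$ in class $\cN$. Hence $\tilde\E\Lambda^2\le8e^{\gamma_1}w_i$. The lemma follows from~\eqref{eqn:tilt} and $\sqrt{2e^{\gamma_1}w_i}\le\eps w_i+e^{\gamma_1}/(2\eps)$.

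\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

Let $z$ be a minimizer of~\eqref{eqn:LP}. For $0<u\le\log k$, let $d(u)$ be the least $t$ with $W_z(t)\ge u$. This function is nondecreasing, and $d(u)\le e^u$ because $H_{\lfloor e^u\rfloor}\ge u$. It takes the value $d$ on a set of length at most $d\gamma_dz_d$. Therefore
\begin{equation}\label{eqn:ints}
\int_0^{\log k}\frac{\mathrm{d}u}{d(u)\gamma_{d(u)}}\le L,\qquad\int_0^{\log k}\frac{d(u)-1}{d(u)\gamma_{d(u)}}\,\mathrm{d}u\le(\bard-1)L.
\end{equation}
Let $d_m$ maximize $d\gamma_d$ over $d\le d(mB)$. Then $d_m\le e^{mB}$. For $(m-1)B<u\le mB$, the first integrand is at least $1/(d_m\gamma_{d_m})$. For $mB<u\le(m+1)B$, the second integrand is at least $(d_m-1)/(d_m\gamma_{d_m})$, because $d(u)\ge d_m$ and $(d-1)/(d\gamma_d)$ is nondecreasing. Since $(M+1)B\le\log k$, summing over $m$ and using~\eqref{eqn:ints} gives~\eqref{eqn:stage}.

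\section{Proof of Theorem~\ref{thm:LP}}\label{app:LP}

Let $z$ be feasible. For every nonnegative nonincreasing sequence $u$, summation by parts gives
\begin{equation}\label{eqn:abel}
\sum_{d=1}^kd\gamma_dz_d\,u(d)\ge\sum_{t=1}^k\frac{u(t)}{t}.
\end{equation}

1) Taking $u=1/g$ shows that $|z|\ge\sum_{t\le k}1/(t\,g(t))$. Equality is attained by placing, for each $t$, mass $1/(t\,g(t))$ on a degree $d\le t$ with $d\gamma_d=g(t)$.

2) A positive concave sequence on the positive integers is nondecreasing, so $g(d)=d\gamma_d$. Let $\bar g$ be the affine function that agrees with $g$ at $D$ and $D+1$. It is nondecreasing. The difference $\bar g-g$ is nonnegative on the positive integers, and nonincreasing on $\{1,\dots,D\}$. Put $u(d)=\bar g(d)/g(d)$ for $d\le D$, and $u(d)=1$ for $d>D$. Then $u$ is nonincreasing and $gu\le\bar g$. By~\eqref{eqn:abel},
\begin{equation}\label{eqn:dual}
\bar g(\bard)\,|z|\ge\sum_d\bar g(d)z_d\ge\sum_{t=1}^k\frac{u(t)}{t}=\sum_d\bar g(d)z^D_d.
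\end{equation}
If $\bard$ is the mean degree of $z^D$, the last sum equals $\bar g(\bard)|z^D|$. Since $z^D$ is then feasible, it is a minimizer.

Now let $\bard$ be an integer and take $D=\bard$. As $u\ge1$, \eqref{eqn:dual} gives $g(\bard)|z|\ge H_k$. Also $L(k,\bard)\ge L(k,k)$, so the lower bound in~\eqref{eqn:sand} holds. The upper bound holds because $z^D$ is feasible and $|z^D|\le L(k,k)+H_k/g(D)$.

\section{Proof of Proposition~\ref{prop:ML}}\label{app:ML}

We have $n\sum_d(d-1)\Omega_d\le(1+3\eps)k(\bard-1)|z|\le(\bard-1)n$, so the query difficulty is at most $\bard$.

As in~\cite{CLH,ALS}, we take a union bound over the distance $s$ between $\bx$ and a competing vector. Let $J$ be the number of those $s$ positions that a random query of degree $d$ contains. Let $p_{d,s}$ be the probability that $J$ is odd. Then $p_{1,s}=s/k$, and
\begin{equation}
p_{d,s}\ge\Pr(J=1)\ge\E J-\E[J(J-1)]\ge\frac{ds}{k}\Big(1-\frac{ds}{k}\Big).
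\end{equation}
Keep only the degrees $d\le\eps k/s$ of $z$, together with the additional $Ck$ queries of degree one. Since $(1+3\eps)(1-\eps)\ge1+\eps$,
\begin{equation}
n\sum_d\Omega_dh_dp_{d,s}\ge s\Big[(1+\eps)W_z(\lfloor\eps k/s\rfloor)+C\gamma_1\Big]\ge s\Big[(1+\eps)\log\frac ks+2\Big].
\end{equation}
The Bhattacharyya bound and $\binom ks\le(ek/s)^s$ now give
\begin{equation}
P_e^{(k)}\le\sum_{s=1}^k\binom ks\Big(1-\sum_d\Omega_dh_dp_{d,s}\Big)^n\le\sum_{s=1}^ke^{-s}\Big(\frac sk\Big)^{\eps s}\le k^{-\eps}\sum_{s\ge1}se^{-s}\le k^{-\eps}.
\end{equation}

\end{document}
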